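\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{defi}{Definition}
\numberwithin{equation}{section}
\def\i{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\rg}{\operatorname{rg}}

\title{A $1/f$-noise approach to detect nonstationarity\\ in nonlinear dependent data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
Tests that separate long memory from nonstationarity are calibrated on linear processes, while the limit theory of nonlinear long memory depends on an unknown Hermite rank. We show that this dependence disappears at the boundary $d=1/2$. Gaussian $1/f$ noise is asymptotically least favourable among all measurable functions of finitely many lags of finitely many stationary Gaussian $I(d)$ processes. Under a mild side condition, the epoch periodogram test with its $1/f$ critical value has exact asymptotic size uniformly over this class, with no moment assumption and no gap below $1/2$. We then construct a test that has the same uniform size and attains the minimax separation rate of the Gaussian model. Its rank version has the same local power under every unknown increasing transformation.
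\end{abstract}
\textbf{Keywords :} Long memory, nonstationarity, $1/f$ noise, Gaussian subordination, uniform size, minimax rate.

\section{Introduction}
A process is fractionally integrated of order $d$ when its (pseudo) spectral density is
\begin{equation}\label{spec}
f(\lambda)=f_d(\lambda)f^*(\lambda),\qquad f_d(\lambda)=|1-e^{\i\lambda}|^{-2d},
\end{equation}
with $f^*$ positive and regular. Stationarity ends at $d=1/2$, the case of $1/f$ noise. Tests of this boundary include the parametric test of \cite{Rob}, the V/S test of \cite{GLP}, and tests based on semiparametric estimators of $d$ \citep{ADG,BD}. The estimator of \cite{BD} is adaptive, and minimax up to a logarithm for Gaussian data.

\cite{OPa} proposed a test designed to keep its level close to $d=1/2$. Cut $Y_1,\ldots,Y_n$ into $m$ epochs of length $\ell$, and put, for $j=1,\ldots,s$,
\[
D_j=\frac1n\sum_{t=1}^nY_te^{2\pi\i jt/n},\qquad
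D_{h,j}=\frac1\ell\sum_{t=(h-1)\ell+1}^{h\ell}Y_te^{2\pi\i jt/\ell},\qquad
\bar D_j^2=\frac1m\sum_{h=1}^m|D_{h,j}|^2 .
\]
At $d=1/2$ their statistic is
\[
Q_{n,m}=\sum_{j=1}^s|D_j|^2/\bar D_j^2 .
\]
They show that its limit $Q(s,1/2)$ under $1/f$ noise is nondegenerate and joins the stationary limits continuously. Their level statement is pointwise in $d$ and concerns linear processes.

Many persistent series, such as volatilities, counts and indicators, are not linear. The standard model is $Y_t=G(X_t)$ with $X$ Gaussian. The limit laws then depend on the Hermite rank of $G$ \citep{DM,Taq}. The local Whittle estimator can remain consistent \citep{DGH}, but the Gaussian calibration is lost. For Hermite polynomials, \cite{CRTT} find that the wavelet estimator based on $n_j$ coefficients has Rosenblatt fluctuations of order $n_j^{2d-1}$, and this exponent vanishes at the boundary. To our knowledge, no test of $d<1/2$ has been shown to keep its level uniformly in $d$ and $G$ while retaining local power.

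We give two such tests. The first is based on $Q_{n,m}$ itself. A reduction principle (Theorem \ref{red}) shows that nonlinearity multiplies its numerator by a random factor, and its denominator by at least as much. Hence one critical value serves for all $G$ (Theorem \ref{sizeQ}). This test only resolves $d-1/2$ at order $1/\log m$. Our main result is that the same uniform validity is compatible with the polynomial minimax rate of the Gaussian model (Theorems \ref{sizeT} and \ref{power}), even when the alternative is seen through an unknown increasing transformation (Theorem \ref{rank}). Neither test estimates $d$, which is not identifiable over our null hypothesis.

It is classical that a transformation cannot increase the \emph{correlations} of a Gaussian process; see \cite{Geb} and, for fractional integration, \cite{DG}. Physicists have observed that clipping preserves the $1/f$ spectrum \citep{Gin}. \cite{BT} showed that a level shift generically reduces the Hermite rank to one; near $d=1/2$ the process supplies such a shift itself. What a test needs, and what we prove, are comparisons of \emph{sample} quantities, uniform in $G$ and accurate to the order of the sampling error.

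Section 2 states the results under stationarity, Section 3 deals with power, and Section 4 gives the proofs.

\section{Main results}
Fix $\beta\in(0,2)$, $K\ge2$, integers $p,s\ge1$ and $r\ge0$, and $\alpha\in(0,1/2)$. Write $\Lambda=\log n$.

\begin{defi}~\\
$\bullet$ $\mathcal F$ is the set of real even functions $f^*(\lambda)=\sum_jc_je^{\i j\lambda}$ such that
\[
f^*(0)=1,\qquad f^*\ge1/K,\qquad |c_j|\le K(1+|j|)^{-1-\beta}.
\]
$\bullet$ A centred Gaussian process is $I(d)$, $0\le d<1/2$, if it has spectral density \eqref{spec} with $f^*\in\mathcal F$. It is $I(d)$, $1/2\le d<3/2$, if its increments have spectral density $f_{d-1}f^*$.\\
$\bullet$ The null hypothesis $\mathcal P_0$ is the set of laws of all processes
\[
Y_t=G(\mathbf X_t),\qquad \mathbf X_t=\big(X^{(i)}_{t-j}\big)_{1\le i\le p,\ 0\le j\le r},
\]
where the $X^{(i)}$ are independent Gaussian $I(d_i)$ processes with $d_i\in[0,1/2)$, and $G$ is any real Borel function.
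\end{defi}

The class $\mathcal P_0$ contains processes with every marginal law, long memory stochastic volatility models, latent Gaussian count models and signals observed with noise. Uniformity over $\mathcal P_0$ allows $G$, $d_i$ and $f_i^*$ to depend on $n$.

Let $S_n^2=n^{-1}\sum_t(Y_t-\bar Y)^2$ and $W_n=\sum_{j\le s}|D_j|^2/S_n^2$, with $0/0=0$. This ratio also enters the nonstationarity test of \cite{OPb}. We write $D_j(Y)$, and so on, when the series must be specified.

\begin{thm}\label{red}
Let $n=m\ell$, where $m\to\infty$ and $\ell\ge n^c$ for some $c>0$. There are random coefficients $a_1,\ldots,a_p$, independent of the increments of the $X^{(i)}$ on $[1-r,n]$, such that $Y^\circ=\sum_ia_iX^{(i)}$ satisfies, uniformly over $\mathcal P_0$,
\begin{gather}
D_j(Y)=D_j(Y^\circ)+O_P(S_n\Lambda^{-7/8}),\qquad D_j(Y^\circ)=O_P(S_n\Lambda^{-1/2}),\label{num}\\
\bar D_j(Y)\ge\bar D_j(Y^\circ)-O_P(S_n\Lambda^{-7/8}).\label{den}
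\end{gather}
In particular $W_n=O_P(1/\Lambda)$ uniformly over $\mathcal P_0$.
\end{thm}

Let $\mathcal W$ be a Hermitian Gaussian white noise on $\mathbb R$, and set
\[
\mathcal Z_j(d)=\int\Big(\int_0^1e^{\i(u+2\pi j)x}dx\Big)|u|^{-d}\,\mathcal W(du),\qquad \mathcal Z=\mathcal Z(1/2).
\]
The limit $Q(s,1/2)$ has the law of $\sum_j|\mathcal Z_j|^2/\E|\mathcal Z_j|^2$. Denote its $(1-\alpha)$-quantile by $q_\alpha$.

\begin{thm}\label{sizeQ}
Under the assumptions of Theorem \ref{red}, the critical region
\[
R_n^Q=\{Q_{n,m}>q_\alpha,\ W_n>\Lambda^{-3/2}\}
\]
satisfies $\lim_n\sup_{P\in\mathcal P_0}P(R_n^Q)=\alpha$.
\end{thm}

For a fixed $G$ the random factor is explicit. All Hermite orders contribute at the same rate, and no Hermite process appears.

\begin{prop}\label{limit}
Let $G=\sum_qg_qH_q$ be nonconstant and square integrable for the standard normal law, the $H_q$ being the monic Hermite polynomials. Let $Y_t=G(X_t/\sqrt{\Var X_0})$, where $X$ is Gaussian $I(d_n)$ and $(1-2d_n)\Lambda\to x\in(0,\infty)$. Then
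\[
\sqrt\Lambda\,(D_j(Y))_{j\le s}\overset{\mathcal D}{\longrightarrow}\Theta\mathcal Z,\qquad
\Theta=\sqrt{x/2}\,\sum_{q\ge1}q\,g_q\,e^{-qx/2}H_{q-1}(\zeta),
\]
where $\zeta$ is standard normal and independent of $\mathcal Z$. Moreover $\Theta\ne0$ almost surely.
\end{prop}

We turn to the second test. The variogram of $1/f$ noise is asymptotically linear in the logarithm of the lag. It is concave for $0<d<1/2$ and convex for $d>1/2$. We measure this curvature by quadratic variations, in the spirit of \cite{IL}. Choose a lag $k=k_n$ and a number $\varepsilon=\varepsilon_n$ such that, for some $c>0$,
\begin{equation}\label{tune}
N:=n/k\ge n^c,\qquad \varepsilon k^\beta\to\infty,\qquad \varepsilon\sqrt N\to0 .
\end{equation}
With $\Delta_t(h)=Y_{t+h}-Y_{t-h}$, put
\[
A_t=\Delta_t(4k)^2-(2+\varepsilon)\Delta_t(2k)^2+(1+\varepsilon)\Delta_t(k)^2,\qquad 4k<t\le n-4k,
\]
and $A_t=0$ otherwise. For this test take $m=\lceil n/\ell\rceil$ epochs of length $\ell=\lfloor kN^{2/7}\rfloor$, and let $B_i$ be the sum of the $A_t$ over the $i$th epoch. Define
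\[
\widehat\sigma^2=\sum_{|i-j|\le1}B_iB_j,\qquad
T_n=\frac{\sum_iB_i}{\max\big(\widehat\sigma^2,\ nkS_n^4/\Lambda^4\big)^{1/2}} .
\]
Let $\rg_n$ be the sample range and $z_\alpha$ the standard normal $(1-\alpha)$-quantile. The critical regions are
\[
R_n^0=\{T_n>z_\alpha,\ W_n>\Lambda^{-3/2},\ \rg_n\le\Lambda S_n\},\qquad R_n^T=R_n^0\cup\{W_n>\Lambda^{-1/2}\}.
\]
They are invariant under affine maps of the data.

\begin{thm}\label{sizeT}
Under \eqref{tune}, $\lim_n\sup_{P\in\mathcal P_0}P(R_n^T)=\alpha$. Moreover, if $\widehat\psi:\mathbb R\to\mathbb R$ is constructed in any measurable way from $(Y_t)_{-n\le t\le-\ell}$, then
\begin{equation}\label{learn}
\limsup_n\sup_{P\in\mathcal P_0}P\big((\widehat\psi(Y_t))_{1\le t\le n}\in R_n^0\big)\le\alpha .
\end{equation}
\end{thm}

\begin{remark}
The non-Gaussian linear models of \cite{OPa} are covered pointwise, through $W_n$ and the limit theorem for Fourier transforms of \cite{OPb}. For fixed $|d|<1/2$ one has $W_n=O_P(n^{2d-1})$, so both tests accept with probability tending to one. For $1/2<d<3/2$, and for their deterministic trends, $S_n$ has the order of $\max_j|D_j|$. Then $R_n^T$ is consistent and the side condition in $R_n^Q$ is inactive.
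\end{remark}

\section{Asymptotic Performance}
\subsection{Power and choice of the tuning parameters}
For Gaussian data with $d=1/2+x/\log m$, the computation of Section \ref{pfQ} gives $Q_{n,m}\to e^{2x}Q(s,1/2)$ in law. The test $R_n^T$ detects much closer alternatives.

\begin{thm}\label{power}
Assume \eqref{tune}. Let $Y$ be Gaussian $I(1/2+\delta_n)$, with any $f_n^*\in\mathcal F$.
\begin{enumerate}
\item[(i)] If $\delta_n\sqrt N\to x\in\mathbb R$, then $P(R_n^T)$ and $P(R_n^0)$ tend to
\begin{equation}\label{locpow}
\Phi\Big(\frac{2(\log2)^2}{\pi\sqrt6}\,x-z_\alpha\Big),
\end{equation}
where $\Phi$ is the standard normal distribution function.
\item[(ii)] If $\delta_n\sqrt N\to\infty$ and $\sup_n\delta_n<1$, then $P(R_n^T)\to1$.
\item[(iii)] If $0<\delta_n=o(n^{-\beta/(2\beta+1)})$, there are $f_n^*\in\mathcal F$ against which every shift invariant test of asymptotic size at most $\alpha$ over $\mathcal P_0$ has asymptotic power at most $\alpha$. This remains true if the size is controlled only for multiples of Gaussian $I(d)$ processes.
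\end{enumerate}
\end{thm}

Let $k/n^{1/(2\beta+1)}$ tend to infinity slowly, and take $\varepsilon=(k^\beta\sqrt N)^{-1/2}$. By (ii) and (iii), the minimax separation rate is $n^{-\beta/(2\beta+1)}$, and $R_n^T$ attains it. This is the rate found by \cite{GRS} for estimating $d$ from Gaussian data. Enlarging the null hypothesis to $\mathcal P_0$ costs nothing in rate.

\subsection{Comparison with the test that knows the transformation}
Suppose now that $Y_t=G(X_t)$ with $G$ increasing and unknown. The usual way to undo $G$ is by normal scores. At the boundary, however, sample averages fluctuate at a logarithmic rate, and we need polynomial accuracy. We use instead the small displacement of $X_t$ caused by the sign of a distant increment.

Reserve $2n_0$ earlier observations, where $n_0=\lfloor n/\Lambda\rfloor=o(n)$. Let $\mathcal T=\{-2n_0+1,\ldots,-n_0\}$, $J=\lceil N^{2/15}\rceil$ and $\chi_t=\operatorname{sign}(Y_{t+J}-Y_{t+J+1})$. Let $\widehat F$ be the empirical distribution function of $(Y_t)_{t\in\mathcal T}$, and let $y_-,y_+$ be its quantiles of orders $J^{-4}$ and $1-J^{-4}$. With $1/0=0$, put
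\begin{equation}\label{psi}
\widehat g(y)=\frac1{n_0}\sum_{t\in\mathcal T}\chi_t\big(\widehat F(y)-1_{\{Y_t\le y\}}\big),\qquad
\widehat\psi(y)=\int_{(y_-,y_+]}\frac{1_{\{u\le y\}}}{\widehat g(u)}\,d\widehat F(u).
\end{equation}
The values $\widehat\psi(Y_t)$ depend only on the ranks of the observations.

\begin{thm}\label{rank}
Assume \eqref{tune}, and reject when $(\widehat\psi(Y_t))_{1\le t\le n}\in R_n^0$. This test has asymptotic size $\alpha$ over $\mathcal P_0$. If $Y_t=G_n(X_t)$, where the $G_n$ are arbitrary strictly increasing functions, $X$ is Gaussian $I(1/2+\delta_n)$ and $\delta_n\sqrt N\to x\in\mathbb R$, then its rejection probability tends to \eqref{locpow}.
\end{thm}

\begin{remark}
These results are asymptotic, and several remainders decay slowly. We make no claim about moderate samples. The latent processes are Gaussian, $p$ and $r$ are fixed, and the choice of $k$ uses $\beta$.
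\end{remark}

\section{Proofs}
Throughout, $n$ is large, and the positive constants $c,C$ do not depend on $G$, $d$ or $f^*$. We put $\theta=1-2d$. The semivariogram is $v(h)=\int_{-\pi}^\pi(1-\cos h\lambda)f(\lambda)d\lambda$, and is written $v_d$ when $f^*=1$. The forward difference is $\nabla$. Note that $|f^*(\lambda)-1|\le C|\lambda|^\beta$ on $\mathcal F$.

We use two standard facts. Let $U,U'$ be jointly Gaussian standard vectors whose cross-covariance matrix has operator norm $\rho$, and let $g$ be orthogonal to the polynomials of degree less than $q$. A singular value decomposition and Mehler's formula give
\begin{equation}\label{mehler}
|\E g(U)g'(U')|\le\rho^q\|g\|_2\|g'\|_2
\end{equation}
for every square integrable $g'$; compare \citet[Lemma 1]{Arc}. Next, a centred Gaussian vector $\xi\not\equiv0$ satisfies $\E e^{-t|\xi|^2}\le(1+2t\E|\xi|^2)^{-1/2}$, so that
\begin{equation}\label{ball}
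P(|\xi|^2\le\eta\,\E|\xi|^2)\le\sqrt{e\eta}.
\end{equation}

\subsection{Three lemmas}
\begin{lem}\label{poly}
Let $0\le d\le1$.

(a) If $P$ is a polynomial of degree at most $3n$ with $P(1)=0$, then $|P(e^{\i\lambda})|^2f(\lambda)\le Cn\int|P|^2f$.

(b) The squared total variation distance between the laws of $3n$ consecutive increments under $f$ and under $(1+u)f$ is at most $Cn\int u^2$. For $d<1/2$ and the observations themselves, it is at most $C(n\int u^2+\sup u^2)$.
\end{lem}
\begin{proof}
Part (a) is a classical type of bound on Christoffel functions. Write $P=(1-z)P_1$. Without changing $|P_1|$ on the circle, we may assume that $P_1$ has no zero in the open disc. Put $F=(1-z)^{1-d}P_1$ and $a=1-1/n$. For $|z|=1\le|z_0|$ we have $|az-z_0|\ge\frac{1+a}2|z-z_0|$. Hence $|F(z)|\le C|F(az)|$. The Cauchy--Schwarz inequality for the Taylor series gives $|F(az)|^2\le n\int|F|^2$, which proves (a).

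For (b), take an orthonormal basis $(P_i)$ in $L^2(f)$ of the polynomials in (a). By (a), $\sum_i|P_i|^2f\le Cn$. In this basis the two covariance matrices are $I$ and $I+(\int uP_i\bar P_jf)_{ij}$. By Bessel's inequality, the squared Frobenius norm of their difference is at most $\sum_i\int u^2|P_i|^2f\le Cn\int u^2$. The Gaussian Kullback--Leibler formula and Pinsker's inequality conclude. The observations require one more basis element, which adds at most $\sup u^2$.
\end{proof}

\begin{lem}\label{vario}
Let $\kappa_d=2\Gamma(2-2d)\sin(\pi d)$. Uniformly in $0\le d\le1/2+\beta/8$ and $1\le h\le h'$,
\begin{gather*}
e(h):=\int\cos(h\lambda)(f^*-1)f_d\,d\lambda=O(h^{-\theta-\beta}),\\
v(h')-v(h)=\kappa_d\int_h^{h'}u^{-1-\theta}du+O(h^{-\theta-\beta}),\\
\nabla v(h)=\kappa_dh^{-1-\theta}+O(h^{-1-\beta/4}),\qquad \nabla^2v(h)=O(h^{-2-\theta}+h^{-1-\beta}).
\end{gather*}
\end{lem}
\begin{proof}
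The FARIMA covariance formula \citep{Hos}, continued analytically to $d<1$, gives for $h\ge1$
\[
\nabla v_d(h)=\kappa_d\frac{\Gamma(h+d)}{\Gamma(h+2-d)}=\kappa_d(1+O(h^{-2}))\int_h^{h+1}u^{-1-\theta}du,\qquad\nabla^2v_d(h)=O(h^{-2-\theta}).
\]
Also $v(h)=v_d(h)+e(0)-e(h)$ and $e(h)=\sum_jc_j[v_d(h)-v_d(h-j)]$. We split this sum into three ranges.

For $|j|\le h/2$, pairing $j$ with $-j$ gives $O(h^{-2-\theta}\sum_{|j|\le h}j^2|c_j|)=O(h^{-\theta-\beta})$.

For $|j|>h/2$ and $|h-j|\le3h$, we use $|c_j|\le Ch^{-1-\beta}$. Since $\kappa_d\le Cd$,
\[
\sum_{|i|\le3h}|v_d(i)-v_d(h)|\le C\Big(h^{2d}+d\sum_{1\le u\le3h}u^{2d-1}\Big)\le Ch^{2d}.
\]

For $|h-j|>3h$, we use $|v_d(h-j)-v_d(h)|\le Ch^{-\theta}(|j|/h)^{\beta/2}$.

Each range contributes $O(h^{-\theta-\beta})$, which proves the first two claims. The last two follow by the same splitting from $\nabla^av(h)=\sum_jc_j\nabla^av_d(h-j)$ and $|\nabla^av_d(i)|\le C(1+|i|)^{-a-\theta}$, $a=1,2$.
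\end{proof}

The next lemma is an approximate finite range decomposition, a device borrowed from statistical mechanics \citep{BGM}.

\begin{lem}\label{split}
Assume \eqref{tune}. Let $0\le d\le1/2+1/\Lambda$, $k\le M\le n$ and $\mu=\Lambda^2/M$. On $3n$ consecutive times, a Gaussian $I(d)$ process (its increments, if $d\ge1/2$) is within $o(1)$ in total variation, uniformly, of a sum $L+H$ of independent Gaussian processes with the following properties.

(a) $H$ is stationary and $2M$-dependent, with spectral density at least $c$.

(b) $L$ has stationary increments, and
\[
\E(L_h-L_0)^2\le C(h\mu)^2,\qquad\E(L_h+L_{-h}-2L_0)^2\le C\Lambda(h\mu)^4 .
\]

(c) For $1\le h\le1/\mu$, the covariance of $H$ satisfies
\[
\gamma_H(h)=\gamma_H(0)-v(h)+O\big((h\mu)^2+\Lambda M^{-\beta}\big),\qquad\gamma_H(h)\ge-C(h^{-\theta-\beta}+\Lambda M^{-\beta}).
\]
\end{lem}
\begin{proof}
Let $y=\mu^2/(2-2\cos\lambda+\mu^2)$ and
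\[
f^0=(2-2\cos\lambda+\mu^2)^{-d}(1+dy)=f_d\,(1-y)^d(1+dy).
\]
Bernoulli's inequality gives $1-y^2\le(1-y^2)^d\le(1-y)^d(1+dy)\le1$. Hence
\begin{equation}\label{fL}
0\le f_d-f^0\le Cf_d\min(1,\mu^4/\lambda^4).
\end{equation}
The Fourier coefficients of $f^0$ are nonnegative, as one sees by expanding in powers of $\cos\lambda$. They are $O(\mu^{-2}e^{-\mu|j|/2})$, because $f^0$ is analytic and $O(\mu^{-2})$ for $|\operatorname{Im}\lambda|\le\mu/2$.

Give $L$ the density $(f_d-f^0)f^*$, and give $H$ the density $f^0_Mf^*_M$, the subscript denoting the Fourier sum of degree $M$. Then (a) holds, and (b) follows by integrating \eqref{fL}. The total density is $(1+u)f$ with $|u|\le C|f^*_M-f^*|+n^{-10}$. Since $nM^{-1-2\beta}\le Nk^{-2\beta}\to0$, Lemma \ref{poly}(b) gives the approximation.

Finally, $\gamma_H(h)=\int\cos(h\lambda)f^0f^*+O(\Lambda M^{-\beta})$. With (b), this gives the first part of (c). For the second, write
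\[
f^0f^*=f^0+(f^*-1)f_d-(f^*-1)(f_d-f^0).
\]
The three terms contribute a nonnegative number, $e(h)$, and $O(\mu^{\theta+\beta})$.
\end{proof}

\subsection{Proof of Theorem \ref{red}}
{\bf Step 1: removing the level.} Consider one latent process $X$ on $[1-r,n]$, with sample mean $\bar X$. Let $Z$ be $\bar X$ minus its projection on the span of the increments. Then $Z$ is independent of the increments. The process $\tilde X_t=X_t-Z$ is a linear function of them, with covariance $\tilde\gamma(h)=\Cov(X_0,X_h)-\Var Z$.

The transfer function $F_0$ of $\bar X$ is bounded by $\min(1,C/|n\lambda|)$. If $P$ is the transfer function of a unit variance combination of increments, Lemma \ref{poly}(a) gives
\[
\int|F_0P|f\le\Big(\int_{|\lambda|>1/n}|F_0|^2f\Big)^{1/2}+C\sqrt n\int_{|\lambda|\le1/n}f^{1/2}\le Cn^{-\theta/2}.
\]
So $\Var Z=\Var\bar X+O(n^{-\theta})$. Since $\cos h\lambda-|F_0|^2=O(n^2\lambda^2)$, it follows that
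\begin{equation}\label{gt}
\tilde\gamma(h)=\int_{|\lambda|>1/n}\cos(h\lambda)f\,d\lambda+O(n^{-\theta}),\qquad|h|<n+r .
\end{equation}
In particular $\sigma^2:=\tilde\gamma(0)\ge c\min(\Lambda,1/\theta)$, and
\begin{equation}\label{sig}
n^{-b\theta}\le C_b\,\sigma^2/\Lambda\qquad\text{for every }b>0 .
\end{equation}
Now $f\le C|\lambda|^{\theta/8-1}$. The Hausdorff--Young inequality, \eqref{gt} and \eqref{sig} therefore give
\[
\Big(n^{-1}\sum_{|h|<n}\tilde\gamma(h)^4\Big)^{1/4}\le Cn^{-\theta/8}\le C\sigma^2/\Lambda .
\]

Consider the vector $(\tilde X_t/\sigma,\nabla X_{t-1},\ldots,\nabla X_{t-r})$. Its cross-covariances that involve an increment are Fourier coefficients of bounded functions, so they are bounded in $\ell^2$. Its covariance matrix is at least $cI$. Indeed, if $\sigma$ exceeds a large constant, the first coordinate is almost uncorrelated with the others. Otherwise $\theta\ge c$, so $\Var Z\to0$, and the claim follows from $f\ge c$.

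Stack these vectors for the $p$ processes and whiten them to obtain standard Gaussian vectors $U_t$. With $\rho(h)=\|\Cov(U_t,U_{t+h})\|$, we have shown that
\begin{equation}\label{rho}
n^{-1}\sum_{|h|<n}\rho(h)^q\le C\Lambda^{-q},\qquad1\le q\le4 .
\end{equation}
From now on we condition on the $p$ levels $Z$. Then $Y_t$ is a fixed function of $U_t$, and all bounds below are uniform in that function.

{\bf Step 2: clipping.} Let $y_0$ be a median of $Y_t$, and choose $y_1$ with
\[
P(|Y_t-y_0|>y_1)\le\Lambda^{-3}\le P(|Y_t-y_0|\ge y_1).
\]
Let $V_t$ be $Y_t-y_0$ clipped to $[-y_1,y_1]$, and put $\tau^2=\E V_t^2$. Then $y_1\le\tau\Lambda^{3/2}$, so that
\begin{equation}\label{mom}
\|V_t\|_{24/11}\le\tau\Lambda^{1/8},\qquad\E V_t^4\le\tau^4\Lambda^3 .
\end{equation}
By H\"older's inequality, the Hermite components of $V_t^2$ of degrees $1$ to $3$ have norm at most $C\tau^2\Lambda^{1/4}$. By \eqref{mehler} and \eqref{rho},
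\[
\Var\Big(n^{-1}\sum_tV_t^2\Big)\le C\tau^4(\Lambda^{1/2}\Lambda^{-1}+\Lambda^3\Lambda^{-4})=o(\tau^4).
\]
The same two bounds show that, with probability tending to one, each of the half-lines $(-\infty,y_0]$ and $[y_0,\infty)$ contains a quarter of the sample. In that case $(\bar Y-y_0)^2\le4S_n^2$. Hence, with probability tending to one,
\begin{equation}\label{tauS}
\tau^2/2\le n^{-1}\sum_t(Y_t-y_0)^2\le5S_n^2 .
\end{equation}

Projecting $V_t$ on the affine functions of $U_t$, we can write
\begin{equation}\label{dec}
Y_t=\text{const}+Y_t^\circ+Y_t'+V_t^\perp+Y_t''.
\end{equation}
Here $Y^\circ=\sum_ia_iX^{(i)}$ with $|a_i|\le C\tau/\sigma_i$. The term $Y'_t$ is a combination of increments with coefficients $O(\tau)$. The term $V_t^\perp$ is orthogonal to affine functions of $U_t$, and $Y_t''=Y_t-y_0-V_t$.

The spectral density of $Y'$ is $O(\tau^2)$, so $D_j(Y')$ and $\bar D_j(Y')$ are $O_P(\tau\ell^{-1/2})$. For any random weights with $\E|w_t|^6\le C$ we have $\E|w_t|^21_{\{Y_t''\ne0\}}\le C\Lambda^{-2}$. By the Cauchy--Schwarz inequality and \eqref{tauS},
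\begin{equation}\label{rem}
n^{-1}\sum_tw_tY_t''=O_P(S_n/\Lambda).
\end{equation}
Next, $\E|D_j(V^\perp)|^2\le C\tau^2/\Lambda^2$ by \eqref{mehler} and \eqref{rho}. Finally $\E|D_j(Y^\circ)|^2\le C\sum_ia_i^2n^{-\theta_i}\le C\tau^2/\Lambda$ by \eqref{sig}. This proves \eqref{num}.

{\bf Step 3: the denominators.} We may assume $a\ne0$. Let
\[
\omega^2=\E|D_{h,j}(Y^\circ)|^2\ge c\sum_ia_i^2\ell^{-\theta_i},\qquad\xi_h=D_{h,j}(Y^\circ)/\omega,\qquad\Xi^2=m^{-1}\sum_h|\xi_h|^2 .
\]
For $t$ in epoch $h$ put $w_t=e^{2\pi\i jt/\ell}\bar\xi_h$, and let $\mathcal A(y)=n^{-1}\sum_tw_ty_t$. For every series $y$ we have $|\mathcal A(y)|\le\Xi\bar D_j(y)$, with equality for $y=Y^\circ$. Also $1/\Xi=O_P(1)$ by \eqref{ball}. In view of \eqref{tauS}--\eqref{rem}, \eqref{den} will follow from
\begin{equation}\label{key}
\E|\mathcal A(V^\perp)|^2\le C\tau^2\Lambda^{-7/4}.
\end{equation}

The transfer function of $D_{h,j}$ is bounded by $C\min(|\ell\lambda|,|\ell\lambda|^{-1})$. So the covariance of $\xi_h$ with an increment is $O(\Lambda\ell^{-1/2})$. Its covariance with $\tilde X^{(i)}_u/\sigma_i$ is $O(\ell^{-\theta_i/2}\min(1/d_i,\Lambda)/\sigma_i)$. Using \eqref{sig} when $d_i\ge1/4$, we get
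\[
|\Cov(w_t,U_u)|\le C\Lambda^{-1/2}\qquad\text{for all }t,u.
\]

Suppose that $\rho=\rho(t-u)\le1/2$. Split $w_t$ and $w_u$ into their projections on the span of $(U_t,U_u)$ and residuals independent of it. In $\E w_t\bar w_uV_t^\perp V_u^\perp$ the mixed terms vanish, and the residuals contribute at most $\tau^2\rho^2$. The projections contribute a bounded number of terms
\[
O(\Lambda^{-1})\,\E\big[P_1(U_t)V_t^\perp\,P_2(U_u)V_u^\perp\big],
\]
with monomials $P_1,P_2$ whose degrees sum to two. One of the degrees is at most one, so the corresponding factor is centred. By \eqref{mehler}, \eqref{mom} and H\"older's inequality, each such term is $O(\tau^2\Lambda^{-3/4}\rho)$.

The pairs with $\rho>1/2$ form a fraction $O(\Lambda^{-2})$ of all pairs, and each contributes $O(\tau^2\Lambda^{1/4})$ by \eqref{mom}. Averaging with \eqref{rho} gives \eqref{key}. \qed

\subsection{Proof of Theorem \ref{sizeQ}}\label{pfQ}
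Let $X$ be Gaussian $I(d_n)$ with $d_n\to d\in[0,1/2]$. Substitute $\lambda=u/\ell$ in the spectral formulas. The covariances of the real and imaginary parts of $\ell^{\theta/2}D_{h,j}$ become Fourier transforms, at the distance between the epochs, of functions that converge in $L^1(\mathbb R)$. Indeed, these functions converge pointwise and are dominated by $C\min(1,u^{-2})$.

Hence $\ell^{\theta/2}(D_{h,j})_j\to\mathcal Z(d)$ in law, and likewise $n^{\theta/2}(D_j)_j\to\mathcal Z(d)$. By the Riemann--Lebesgue lemma, the covariances between distant epochs are uniformly small. Isserlis' formula then gives $\ell^\theta\bar D_j^2\to\E|\mathcal Z_j(d)|^2$ in $L^2$.

Apply the same argument to $Y^\circ$, for any deterministic sequence of parameters and of coefficients $a\ne0$. Normalize so that $\sum_ia_i^2\ell^{-\theta_i}=1$. Along a subsequence,
\[
d_i\to\bar d_i,\qquad a_i^2\ell^{-\theta_i}\to\pi_i,\qquad a_i^2n^{-\theta_i}\to\pi_i'\le\pi_i,
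\]
and $\pi_i'=0$ unless $\bar d_i=1/2$. With $\pi'=\sum_i\pi_i'$,
\[
(D_j(Y^\circ))_j\overset{\mathcal D}{\longrightarrow}\sqrt{\pi'}\,\mathcal Z,\qquad
\bar D_j(Y^\circ)^2\overset{P}{\longrightarrow}\sum_i\pi_i\E|\mathcal Z_j(\bar d_i)|^2\ge\pi'\,\E|\mathcal Z_j|^2 .
\]
So every limit law of $Q_{n,m}(Y^\circ)$ is stochastically dominated by $Q(s,1/2)$. Moreover $\max_j|D_j(Y^\circ)|=O_P(\min_j\bar D_j(Y^\circ))$. By independence, both conclusions hold for the random coefficients of Theorem \ref{red}, on $\{a\neq0\}$.

On $\{W_n>\Lambda^{-3/2}\}$ we have $S_n\Lambda^{-7/8}\le C\Lambda^{-1/8}\max_j|D_j(Y)|$. On this event, \eqref{num} thus forces $a\ne0$ outside a set of vanishing probability, and the errors in \eqref{num} and \eqref{den} are $o_P(\min_j\bar D_j(Y^\circ))$. Therefore
\[
Q_{n,m}(Y)\le Q_{n,m}(Y^\circ)+o_P(1)\qquad\text{on }\{W_n>\Lambda^{-3/2}\}.
\]
The upper bound $\alpha$ follows, since $Q(s,1/2)$ has a continuous law.

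For the lower bound take $Y=X$ with $\theta\Lambda\to0$. Then $Q_{n,m}\to Q(s,1/2)$ in law. Since $\E S_n^2\le C\Lambda$, we also have $1/W_n=O_P(\Lambda)$. \qed

\subsection{Proof of Proposition \ref{limit}}
We have $\Var X_0\sim2/\theta$, and \eqref{gt} gives $w:=\Var Z/\Var X_0\to e^{-x}$. Put $\zeta=Z/\sqrt{\Var Z}$. Given $Z$, the regression coefficient of $Y_t$ on $\tilde X_t$ is
\[
a=(\Var X_0)^{-1/2}\sum_{q\ge1}q\,g_q\,w^{(q-1)/2}H_{q-1}(\zeta).
\]
By \eqref{mehler} and \eqref{rho}, $\E|D_j(Y)-aD_j(X)|^2\le C\|G\|_2^2/\Lambda^2$. The vector $(D_j(X))_j$ is independent of $\zeta$ and converges in law to $e^{-x/2}\mathcal Z$. This gives the limit. Finally, $\Theta$ is a multiple of the derivative of a Gaussian smoothing of $G$. It is therefore a real analytic function of $\zeta$, and it is not identically zero. \qed

\subsection{Proof of Theorem \ref{sizeT}}
By Theorem \ref{red}, $\sup_{\mathcal P_0}P(W_n>\Lambda^{-1/2})\to0$. The lower bound $\alpha$ is Theorem \ref{power}(i) with $\delta_n<0$ and $x=0$. It remains to prove \eqref{learn}, which includes the case $\widehat\psi(y)=y$.

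Apply Lemma \ref{split} with $M=\lfloor\ell/4\rfloor$ to each latent process, so that $\mathbf X_t=\mathbf L_t+\mathbf H_t$. Let $\mathcal G$ be generated by the processes $L$ and the data used for $\widehat\psi$. Then $(\mathbf H_t)_{t\ge1}$ is independent of $\mathcal G$. We absorb $\widehat\psi$ into $G$, which becomes $\mathcal G$-measurable. Given $\mathcal G$, the $Y_t$ are $\ell$-dependent and the $B_i$ are $1$-dependent.

{\bf Step 1: reduction to bounded $G$.} Let $\bar P$ be the average over $t$ of the conditional laws of $Y_t$. Let $y_0$ be a median of $\bar P$, and let $y_1$ be a quantile of order $1-1/(4\Lambda^2)$ of $|Y-y_0|$ under $\bar P$. Empirical frequencies have conditional variance $O(\ell/n)$. So, with probability tending to one, the following hold:
\begin{itemize}
\item $y_0$ lies between the sample minimum and maximum;
\item some $|Y_t-y_0|$ is at least $y_1$;
\item at most $n/(2\Lambda^2)$ of the $|Y_t-y_0|$ exceed $y_1$.
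\end{itemize}
On $R_n^0$ these imply $S_n^2\le y_1^2+\rg_n^2/(2\Lambda^2)\le y_1^2+S_n^2/2$, and so $0<y_1\le\rg_n\le2\Lambda y_1$.

Replace $G$ by $(G-y_0)/(2\Lambda y_1)$, clipped to $[-1,1]$ (and by $0$ if $y_1=0$). This is a $\mathcal G$-measurable change. On the event just described it does not alter $T_n$, and the new sample has $S_n\ge1/(2\Lambda^2)$. It therefore suffices to prove, for $|G|\le1$, that
\begin{equation}\label{goal}
P\Big(\sum_iB_i>z_\alpha\max(\widehat\sigma^2,b_n^2)^{1/2}\Big)\le\alpha+o(1),\qquad b_n=\frac{\sqrt{nk}}{4\Lambda^6}.
\end{equation}

{\bf Step 2: a cone.} Let
\[
\mathcal K=\{(u_1,u_2,u_3):\ u_3\ge0,\ \ 0\le u_2-u_3\le(1+\varepsilon)(u_1-u_2)\}.
\]
This closed convex cone contains $(1,1,1)$. It is stable under coordinatewise products, because
\begin{align*}
0\le u_2u_2'-u_3u_3'&=u_2(u_2'-u_3')+u_3'(u_2-u_3)\\
&\le(1+\varepsilon)[u_1(u_1'-u_2')+u_2'(u_1-u_2)]=(1+\varepsilon)(u_1u_1'-u_2u_2').
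\end{align*}

By \eqref{tune}, $k^{-\beta}\le N^{-1/2}$. Since $\beta<2$, each of the numbers
\[
\Lambda(k\mu)^2,\qquad\Lambda M^{-\beta},\qquad k^{-2},\qquad k^{-1/2-\beta}
\]
is $O(e_n)$, where $e_n=N^{-1/2-c}$ for a small $c>0$. We claim that, for each latent process,
\begin{equation}\label{cone}
\operatorname{dist}\big((\gamma_H(2k),\gamma_H(4k),\gamma_H(8k)),\mathcal K\big)\le Ce_n .
\end{equation}
By Lemmas \ref{vario} and \ref{split}, for $h=2k,4k,8k$,
\[
\gamma_H(h)-\gamma_H(2h)=\kappa_d\int_h^{2h}u^{-1-\theta}du+O(k^{-\theta-\beta}+e_n).
\]
The main term is nonincreasing in $h$ and at least $cdk^{-\theta}$. Also $\gamma_H(16k)\ge-C(k^{-\theta-\beta}+e_n)$. Hence, at our triple, each of the three linear forms defining $\mathcal K$ is at least
\[
k^{-\theta}(cd\varepsilon-Ck^{-\beta})-Ce_n .
\]
The first term is nonnegative if $d\ge1/4$, and is at least $-Ck^{-1/2-\beta}$ otherwise. The three forms make up a coordinate system with bounded inverse, so \eqref{cone} follows.

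{\bf Step 3: the conditional drift.} Let $(U,V)$ be a Gaussian pair whose marginals are the law of $\mathbf H_t$ and whose cross-covariance is $\Gamma$. Put
\[
F(x,y,\Gamma)=\E\big(G(x+U)-G(y+V)\big)^2 .
\]
Restrict $\Gamma$ to the convex set on which the joint covariance is at least $cI$, for a small $c$. Then $F$ is a Gaussian average of a bounded function that has already been smoothed by $\mathcal N(0,cI/2)$. Since $\partial_{\Gamma_{ab}}F=\partial_{x_a}\partial_{y_b}F$, the derivatives of $F$ of order at most two are bounded by $C$.

The function $F$ is invariant under the involution $z=(x,y,\Gamma)\mapsto z^*=(y,x,\Gamma^\top)$. Consequently
\begin{equation}\label{sym}
F(z)=\tfrac12\big(F(z)+F(z^*)\big)=F\big(\tfrac12(z+z^*)\big)+O(|z-z^*|^2).
\end{equation}
For $h=k,2k,4k$ we have
\[
\E[\Delta_t(h)^2\mid\mathcal G]=F(\mathbf L_{t+h},\mathbf L_{t-h},\Gamma_h),\qquad\Gamma_h=\Cov(\mathbf H_{t+h},\mathbf H_{t-h}).
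\]
By Lemma \ref{split}(a), a fixed neighbourhood of the segment from $\Gamma_h$ to $\Gamma_h^\top$ lies in the convex set. The bounds on $\nabla v$ and $\nabla^2v$, together with \eqref{cone}, give
\[
\Gamma_h-\Gamma_h^\top=O(k^{-1}+e_n),\qquad\tfrac12(\Gamma_h+\Gamma_h^\top)=\Gamma_h^0+O(e_n).
\]
Here $\Gamma_h^0$ is block diagonal with blocks $u_h^{(i)}\mathbf 1\mathbf 1^\top$, and $(u_k^{(i)},u_{2k}^{(i)},u_{4k}^{(i)})\in\mathcal K$ for each $i$.

Under $\Gamma_h^0$, after whitening, only one coordinate of each block of $U$ is correlated with $V$, namely with the same coordinate of $V$. The correlation is a positive multiple of $u_h^{(i)}$. Mehler's formula gives
\[
\E G(x+U)G(x+V)=\sum_{q\in\mathbb N_0^p}C_q(x)\prod_i\big(u_h^{(i)}\big)^{q_i},
\]
with $C_q(x)\ge0$ not depending on $h$. As a triple indexed by $h$, this lies in $\mathcal K$. Therefore, for every $x$,
\[
F(x,x,\Gamma^0_{4k})-(2+\varepsilon)F(x,x,\Gamma^0_{2k})+(1+\varepsilon)F(x,x,\Gamma^0_k)\le0 .
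\]
Taking $x=\mathbf L_t$ and using \eqref{sym}, we obtain
\[
\E[A_t\mid\mathcal G]\le Ce_n+C\sum_{h=k,2k,4k}\big(|\mathbf L_{t+h}-\mathbf L_{t-h}|^2+|\mathbf L_{t+h}+\mathbf L_{t-h}-2\mathbf L_t|\big).
\]
The right side does not involve $G$, and has mean $O(e_n)$ by Lemma \ref{split}(b). With $m_i=\E[B_i\mid\mathcal G]$ we conclude that
\begin{equation}\label{drift}
\sum_im_i^+=O_P(ne_n)=o_P(b_n).
\end{equation}

{\bf Step 4: studentization.} Let $\varsigma^2=\Var(\sum_iB_i\mid\mathcal G)$. We have $|B_i|\le C\ell=o(b_n)$. By \eqref{drift},
\[
\E[\widehat\sigma^2\mid\mathcal G]=\varsigma^2+\sum_{|i-j|\le1}m_im_j\ge\varsigma^2-C\ell\sum_im_i^+=\varsigma^2-o_P(b_n^2).
\]
The conditional standard deviation of $\widehat\sigma^2$ is at most $C\sqrt m\,\ell^2\le CnkN^{-1/14}=o(b_n^2)$. Up to a vanishing probability, the event in \eqref{goal} thus implies
\[
\sum_i(B_i-m_i)>(z_\alpha-o(1))\max(\varsigma,b_n).
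\]
If $\varsigma\le b_n/\Lambda$, this has vanishing probability by Chebyshev's inequality.

Otherwise we use Theorem 2 of \cite{Jan}. It states in particular that a sum of $m$ $1$-dependent variables bounded by $C\ell$, with variance $\varsigma^2$, is asymptotically normal if $m^{1/4}\ell/\varsigma\to0$. Here $m^{1/4}\ell/\varsigma\le C\Lambda^7N^{-1/28}$. The theorem applies to every sequence of conditional laws obeying these bounds, so the convergence is uniform. This proves \eqref{goal}. \qed

\subsection{Proof of Theorem \ref{power}}
Write $\delta=\delta_n$ and $\mathcal V=\int_1^nu^{2\delta-1}du$. The spectral formulas give $v(h)\asymp\int_1^{1+h}u^{2\delta-1}du$ and $\E|D_j|^2\asymp n^{2\delta}$. By \eqref{ball} and the Gaussian maximal inequality, we have in probability
\begin{equation}\label{orders}
S_n^2\asymp\mathcal V,\qquad W_n\asymp n^{2\delta}/\mathcal V,\qquad\rg_n=O_P(\sqrt\Lambda\,S_n).
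\end{equation}
Thus the two side conditions in $R_n^0$ hold with probability tending to one. In case (i), $W_n\asymp1/\Lambda$. If $\delta$ stays away from zero, then $P(W_n>\Lambda^{-1/2})\to1$. Passing to subsequences, we are left to study $T_n$ when $\delta\to0$.

Since $\kappa_{1/2}=2$, Lemma \ref{vario} and \eqref{tune} give, for $4k<t\le n-4k$,
\begin{equation}\label{mean}
\E A_t=k^{2\delta}\big[8(\log2)^2\delta(1+o(1))+o(N^{-1/2})\big].
\end{equation}
For $a,b\in\{1,2,4\}$,
\[
k^{-2\delta}\Cov(\Delta_t(ak),\Delta_0(bk))=\int_{-\pi k}^{\pi k}e^{\i tu/k}\,4\sin(au)\sin(bu)\,k^{-2d}f(u/k)\,du .
\]
The functions multiplying $e^{\i tu/k}$ are uniformly bounded, and converge in $L^2(\mathbb R)$ to $4\sin(au)\sin(bu)/|u|$. Let $\gamma_A$ be the covariance function of $k^{-2\delta}A_t$, extended by stationarity. The formulas of Isserlis and Parseval give $\sum_t|\gamma_A(t)|\le Ck$ and
\[
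\frac1k\sum_t\gamma_A(t)\to4\pi\int_{\mathbb R}\frac{16(\sin^24u-2\sin^22u+\sin^2u)^2}{u^2}\,du=96\pi^2 .
\]
The value comes from $\int(1-\cos au)(1-\cos bu)u^{-2}du=\pi\min(a,b)$. Approximating the $L^2$ limits by smooth compactly supported functions also gives $\sum_{|t|\ge t_n}|\gamma_A(t)|=o(k)$ whenever $t_n/k\to\infty$. Hence $\Var\sum_iB_i\sim96\pi^2nk^{1+4\delta}$.

Any partial sum of the $k^{-2\delta}A_t$ is a quadratic form in a standard Gaussian vector. Its operator norm is $O(k)$, by the bound on the spectral densities. As $k=o(\sqrt{nk})$, the sum $\sum_iB_i$ is asymptotically normal.

{\bf Proof of (i).} Here $k^\delta\to1$. Let $\tilde B_i=B_i-\E B_i$. These variables have variances $O(\ell k)$, and covariances $o(\ell k)$ at distance two or more. Their fourth joint cumulants are $O(k^2\cdot\ell k)=o(\ell^2k^2)$. So $\sum_{|i-j|\le1}\tilde B_i\tilde B_j$ has variance $o(n^2k^2)$. Its mean is $\Var\sum_iB_i+o(nk)$. Moreover $\sum_i(\E B_i)^2=O(n\ell/N)=o(nk)$. Thus $\widehat\sigma^2/(nk)\to96\pi^2$ in probability, while $S_n^4/\Lambda^4=o_P(1)$. Together with \eqref{mean}, this gives \eqref{locpow}.

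{\bf Proof of (ii).} With probability tending to one, $\sum_iB_i\ge cn\delta k^{2\delta}$. Also
\[
\widehat\sigma^2\le3\sum_iB_i^2=O_P\big(k^{4\delta}(nk+n\ell\delta^2)\big),\qquad S_n^2=O_P(\Lambda n^{2\delta}).
\]
So $T_n$ is at least of order $\min(\delta\sqrt N,\sqrt m,\delta\Lambda N^{1/2-2\delta})$. This tends to infinity, as one sees by separating $\delta\le1/\Lambda$ from $\delta>1/\Lambda$.

{\bf Proof of (iii).} We adapt the two-point argument of \cite{GRS}. Let $1-a=n^{-1/(2\beta+1)}$, $\mu=(1-a)/\sqrt a$ and
\[
f_n^*=\big(1+|1-e^{\i\lambda}|^2/\mu^2\big)^\delta=(1-a)^{-2\delta}|1-ae^{\i\lambda}|^{2\delta}.
\]
The binomial series gives $c_0\to1$ and $|c_j|\le C\delta a^j/j\le C\delta(1-a)^{-\beta}j^{-1-\beta}$ for $j\ge1$. Hence $f_n^*\in\mathcal F$.

Now $f_{1/2+\delta}f_n^*=(1+u)\mu^{-2\delta}f_{1/2}$, where $u=(1+\mu^2/|1-e^{\i\lambda}|^2)^\delta-1$. We have $n\int u^2\le Cn\mu\delta^2\to0$. By Lemma \ref{poly}(b), the increments are within $o(1)$ in total variation of those under $\mu^{-2\delta}f_{1/2}$. For fixed $n$, the latter law is the total variation limit of the laws under $\mu^{-2\delta}f_d$ as $d\uparrow1/2$. These belong to the null hypothesis. \qed

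\subsection{Proof of Theorem \ref{rank}}
The size is at most $\alpha$ by \eqref{learn}, and equality follows from the power formula with $\delta_n<0$, $x=0$. To prove that formula we may take $Y=X$, by rank invariance. The test depends only on the increments of $X$. So we may assume that $X=L+H$ as in Lemma \ref{split}, now with $M=\lceil kN^{1/6}\rceil$.

Write $a\lesssim b$ if, for every $\epsilon>0$, $|a|\le n^\epsilon b$ with probability tending to one, simultaneously for all arguments in the stated range. By \eqref{tune}, $N\le n^{4/5}$ and $k\ge N^{1/4}$. With $\nu=N^{-5/12}$ we therefore have
\[
\sqrt{M/n_0}\lesssim\nu,\qquad\mu\lesssim\nu\le J^{-3},\qquad(k\mu)^2\lesssim N^{-1/3}.
\]

{\bf Step 1: occupation densities.} Split $L=L'+L''$, where $L'$ is stationary and carries the frequencies $|\lambda|>1/n$, and $L''_0=0$. Summing increments gives $\max_{|t|\le n}|L_t''|=O_P(1)$. Direct integration gives $\sigma^2:=\gamma_H(0)=2\log M+o(\Lambda)$ and $\Var L_0'=2\log(n/M)+o(\Lambda)$. Moreover,
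\begin{equation}\label{covL}
\Cov(L_0',L_h')\le2\log\frac n{1+|h|}+o(\Lambda),\qquad|h|\le n .
\end{equation}
For $|h|\le2M$ this follows from the variance. For larger $|h|$ we have $\gamma_H(h)=0$, so the covariance equals $2\Lambda-v(h)+O(1)$, and Lemma \ref{vario} applies.

Let $\phi_H$ and $\phi$ be the densities of $H_0$ and $L_0'+H_0$. Put
\[
g(x)=n_0^{-1}\sum_{t\in\mathcal T}\phi_H(x-L_t),\qquad g_1(x)=n^{-1}\sum_{t=1}^n\phi_H(x-L_t),\qquad\mathcal I=\{x:\phi(x)\ge N^{-0.55}\}.
\]
With probability tending to one, $\max|L_t|\le C_0\Lambda$. For a large $C_1$, the densities $g$ and $g_1$ then have mass at most $n^{-5}$ outside $\mathcal J=[-C_1\Lambda,C_1\Lambda]$. On $\mathcal J$, the logarithms of $g$, $g_1$ and $\phi$ are $C$-Lipschitz. We claim that
\begin{equation}\label{occ}
g+g_1\lesssim\phi\ \text{ on }\mathcal J,\qquad\phi\lesssim g\ \text{ on }\mathcal I .
\end{equation}
It suffices to consider integer $x$, and to drop $L''$, which changes the logarithms by $O_P(1)$. Then $\E g=\E g_1=\phi$, and the first bound is Markov's inequality.

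For the second we use the second moment argument of multiplicative chaos \citep{Kah}. Put $\rho=\Cov(L_t',L_u')/\Var(L_0'+H_0)$, so that $|\rho|\le1-c$. The mean of $\phi_H(x-L'_t)\phi_H(x-L_u')$ is a bivariate normal density at $(x,x)$, and is at most
\[
C\phi(x)^2\exp\big(\rho^+x^2/\Var(L_0'+H_0)\big).
\]
On $\mathcal I$ we have $x^2\le0.88\,\Lambda\Var(L_0'+H_0)$. By \eqref{covL}, the exponential is at most $n^{o(1)}(n/(1+|t-u|))^{0.9}$. Hence $\E g(x)^2\le n^{o(1)}\phi(x)^2$. The Paley--Zygmund inequality gives $P(g(x)\ge\phi(x)/2)\ge n^{-o(1)}$.

Now clip the $L_t'$ at $\pm C_0\Lambda$, which changes nothing outside a probability $1/n$. Then $\log g(x)$ is $C$-Lipschitz in $L'$ for the supremum norm. By Gaussian concentration, it deviates from its median by $\epsilon\Lambda$ with probability at most $2n^{-c\epsilon^2}$. The median is therefore at least $\log\phi(x)-o(\Lambda)$, and \eqref{occ} follows.

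{\bf Step 2: accuracy of $\widehat\psi$.} By Lemmas \ref{vario} and \ref{split},
\[
\Cov(H_t,H_{t+J}-H_{t+J+1})\sim2/J,\qquad\max_t|\nabla L_t|\lesssim J^{-3}.
\]
Regress $H_{t+J}-H_{t+J+1}$ on $H_t$ and expand $2\Phi-1$ at zero. For a deterministic $b\asymp1/J$ we get
\[
\E[\chi_t\mid L,H_t]=bH_t/\sigma^2+O\big(|\nabla L_{t+J}|+J^{-3}|H_t/\sigma^2|^3\big).
\]
Take $x\in\mathcal I$ with $x\ge0$; the case $x<0$ is symmetric. We have $\E[H_t1_{\{H_t>z\}}]=\sigma^2\phi_H(z)$, and $|H_t|\le C\sigma^2$ outside a probability $n^{-5}$. With \eqref{occ}, this gives
\[
\E\Big[n_0^{-1}\sum_{t\in\mathcal T}\chi_t1_{\{X_t>x\}}\ \Big|\ L\Big]-b\,g(x)\lesssim J^{-3}\phi(x).
\]
Given $L$, the summands are $3M$-dependent. Split them into $3M+1$ independent families and apply Bernstein's inequality. This average and $\widehat F(x)$ then deviate from their conditional means by $\lesssim\nu\sqrt{\phi(x)}$. The bound is uniform in $x$, by monotonicity for each sign of $\chi_t$ and a grid of mesh $1/n$. In the same way $n_0^{-1}\sum_t\chi_t\lesssim J^{-3}$. Therefore, on $\mathcal I$,
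\[
\frac{\widehat g(x)}{b\,g(x)}-1\lesssim J^{-2}+\frac{J\nu}{\sqrt{\phi(x)}},\qquad
\widehat F(x)-\int_{-\infty}^xg\lesssim\nu\sqrt{\phi(x)}.
\]
The first bound is $O(N^{-1/120})$ on $\mathcal I$. The second, with \eqref{occ}, shows that with probability tending to one $y_\pm\in\mathcal I$ and $y_-<0<y_+$, and that $\phi(y_\pm)\lesssim J^{-4}$.

Put $\eta(x)=b(\widehat\psi(x)-\widehat\psi(0))-x$. Insert the first bound in \eqref{psi}. Then integrate $\int_0^xd\widehat F/g$ by parts, using the second bound and $|g'|\le Cg$. This gives
\[
\eta(x)\lesssim J^{-2}+J\nu/\sqrt{\phi(x)}\qquad\text{on }[y_-,y_+].
\]
Outside this interval $|\eta(x)|\le1+|x|$. By \eqref{occ},
\begin{equation}\label{mse}
\int\eta^2g_1\lesssim J^{-4}+J^2\nu^2\lesssim N^{-8/15}.
\end{equation}

{\bf Step 3: effect on the statistic.} By affine invariance, the test is applied to $X_t+\eta_t$, where $\eta_t=\eta(X_t)$. Let $\mathcal G$ be generated by $L$ and the data used for $\widehat\psi$. By \eqref{mse}, both $\sum_t\eta_t^2$ and its conditional mean given $\mathcal G$ are $\lesssim nN^{-8/15}$. Recall that $\sqrt{nk}=nN^{-1/2}$.

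Write $A_t=\sum_hw_h\Delta_t(h)^2$. In the change of $\sum_tA_t$, the terms quadratic in $\eta$ are $o_P(\sqrt{nk})$. After summation by parts, the cross terms equal
\[
2\sum_{8k<t\le n-8k}\eta_t\,\zeta_t(X),\qquad\zeta_t(X)=\sum_hw_h(2X_t-X_{t-2h}-X_{t+2h}),
\]
plus $O(k)$ boundary terms whose total is $\lesssim\sqrt{nk}\,N^{-4/15}$.

By Lemma \ref{split}(b), $\zeta_t(L)\lesssim N^{-1/3}$. So the part due to $L$ is $\lesssim nN^{-1/3-4/15}=nN^{-3/5}$. By Lemma \ref{split}(c) and \eqref{mean}, $\Cov(\zeta_t(H),H_t)\lesssim N^{-1/3}$. So the conditional mean of $\sum_t\eta_t\zeta_t(H)$ is also $\lesssim nN^{-3/5}$. Given $\mathcal G$, its terms are $3M$-dependent, and its variance is $\lesssim MnN^{-8/15}\le2nkN^{-11/30}$. Altogether, $\sum_tA_t$ changes by $o_P(\sqrt{nk})$.

The squared changes of the $B_i$ sum to $\lesssim\ell nN^{-8/15}\le nkN^{-1/5}$. Since $\sum_iB_i^2=O_P(nk)$, the estimator $\widehat\sigma^2$ changes by $o_P(nk)$. Finally, $S_n$ and the $D_j$ change by $o_P(1)$, and the range remains $O_P(\Lambda)$. By \eqref{orders} the side conditions still hold, and $T_n$ changes by $o_P(1)$. Theorem \ref{power}(i) completes the proof. \qed

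\end{document}
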